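# TWO REFERENCE NODES LET A HOPFIELD NETWORK SELECT K WINNERS AT ANY GAIN ABOVE ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the least gain at which a continuous Hopfield network with tanh nodes, extra nodes and asymmetric weights can identify the K largest of its N initial data values. Any gain G > 1 is enough, for all N and K, with two extra nodes started above and below the data. No number of extra nodes is enough at G ≤ 1, and without extra nodes the gain must be Ω(N²). With O(log log N) further nodes, we also obtain O(N) connections and outputs whose size is independent of N and optimal up to a constant factor.

## I - INTRODUCTION

A K-Winners-Take-All (KWTA) network receives N distinct numbers as initial states and converges to a state which is positive exactly at the K largest. Majani, Erlanson and Abu-Mostafa gave a continuous Hopfield network which does this once its gain G is large enough (Majani-89). They report a critical gain proportional to N in practice. Later designs change the node dynamics (Wolfe-91), use step functions (Wang-10), or supply the data as input currents and give computable high-gain conditions (Calvert-00, Marinov-05). Auxiliary neurons have been traded against time in spiking networks (Lynch-16). We know of no earlier Hopfield network with a smooth sigmoid that solves the problem at a gain independent of N.

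The difficulty is that the network counts its winners by summing their outputs. Unsaturated outputs shift with the inhibition, and N small shifts can hide one wrong winner. Similarly, global coupling of bistable units has been observed to fix cluster proportions only within a range (Mizuguchi-95). We cancel the shifts with two *reference nodes*, a known winner and a known loser, which receive the same inhibition as the data.

As an example, take K = 2, G = 1.01 and the data (0.2, 0.9, 0.6, −0.5, 0.61). If the references start at 1 and −1, the data nodes converge to the sign pattern (− + − − +). The same gain serves for the median of a million numbers.

The table lists our results for tanh nodes. The margin δ is the size of the final outputs, and the constructions take 1 < G ≤ 2.

| Extra nodes | Result | Theorem |
|---|---|---|
| any number | G > 1 and δ ≤ √(3(G−1)) are necessary | 1 |
| none | G = Ω(N²) is necessary | 2, 3 |
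| one reference, order-preserving network | G = Ω(N²) is necessary for the median | 3 |
| any number of references, order-preserving network | δ = O(√((G−1)/N)) is necessary | 3 |
| two references, order-preserving network | every G works, with δ ≥ √((G−1)/N)/120 | 5 |
| two references and O(log log N) others | every G works, with δ ≥ √(G−1)/18 and O(N) connections | 6 |

Three ideas are borrowed. Matched copies of a device are used in circuit design under the name of replica biasing. The cube-root response of a unit tuned to a bifurcation appears in models of hearing (Eguíluz-00). Finally, our weights are asymmetric, so Hopfield's energy is unavailable, and we use a cross-ratio in its place. The expansion of cross-ratios under a negative Schwarzian derivative is classical (de Melo-93), and cross-ratios have served as constants of motion for identical oscillators (Marvel-09).

Section II defines the networks, and Section III proves the lower bounds. Section IV gives a sufficient condition for selection, which Section V verifies for both constructions. Section VI discusses the limitations.

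## II - THE NETWORKS

Let $f=\tanh$. The model of (Hopfield-84), with arbitrary real weights, is

$$C_i\dot u_i=-\lambda_iu_i+\sum_jT_{ij}f(Gu_j)+t_i,\qquad \lambda_i\ge\sum_j|T_{ij}|,\qquad C_i,\lambda_i>0 .$$

In (Majani-89) the first inequality is an equality. The slack is Hopfield's leakage conductance. In the variables $x_i=Gu_i$, the networks of gain $G$ are exactly the systems

$$\tau_i\dot x_i=-x_i+\sum_jW_{ij}f(x_j)+\theta_i,\qquad \sum_j|W_{ij}|\le G,\quad\tau_i>0. \tag{1}$$

All forward trajectories are bounded.

There are $N$ *data nodes* and possibly some *extra nodes*, and $1\le K\le N-1$. A trajectory is *correct with margin* $\delta>0$ if it converges to an equilibrium where $f(x_j)\ge\delta$ at the $K$ data nodes that started highest, and $f(x_j)\le-\delta$ at the other data nodes. A network *selects* if, for each bounded interval, some initial state of the extra nodes makes the trajectory correct for all distinct data in that interval. It has margin $\delta$ if all these trajectories do.

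A network is *order-preserving* if any two nodes that start equal remain equal, as in Theorem 6 of (Majani-89). Suppose each extra node is labelled upper or lower. An initial state is *admissible* if its components are distinct, the upper nodes lie above all the data, and the lower nodes lie below them. A *reference network* is an order-preserving network which is correct from every admissible state.

Our two networks have an upper reference $p$, a lower reference $q$, and all $\tau_i=1$. For a parameter $0<\sigma\le1/30$, put

$$b=1+\sigma^2,\qquad\kappa=50\sigma^2,\qquad M=\tfrac12\big(f(p)+f(q)\big),$$

$$E=\sum_{j=1}^Nf(x_j)-Kf(p)-(N-K)f(q).$$

Each of $x_1,\dots,x_N,p,q$ obeys the same equation

$$\dot x=-x+bf(x)-(\sigma^2+\kappa)M-U. \tag{2}$$

Fix $1<G\le2$. A system which satisfies (1) for one gain also satisfies it for all larger gains.

**The Direct Network** has

$$\sigma=\frac1{200}\sqrt{\frac{G-1}N},\qquad U=3\kappa E .$$

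Its absolute row sums are at most $1+(52+300N)\sigma^2\le G$.

**The Amplified Network** has $\sigma=\sqrt{G-1}/30$ and $n=\lceil\log_3(100\ln(150N))\rceil$ further nodes:

$$\dot a_1=-a_1+f(a_1)+\sigma^2\frac E{2N},\qquad \dot a_i=-a_i+f(a_i)+\sigma^2f(a_{i-1})\quad(2\le i\le n), \tag{3}$$

with $U=\kappa f(a_n)/2$. Its absolute row sums are at most $1+77\sigma^2\le G$. It has at most $5N+2n+7$ connections, counting self-connections.

We will often use the inequality

$$|f(x)-f(x')|\le2f\big(|x-x'|/2\big), \tag{4}$$

which holds because $f'$ is even and decreases in $|x|$. For any $b>1$, let $v_0$ be the positive solution of $\operatorname{artanh}v=bv$, and let $x_0=bv_0$. Then $f(x_0)=v_0$ and $bf'(x_0)<1$. The series for artanh gives

$$\frac{v_0^2}3\le b-1\le\frac{v_0^2}{3(1-v_0^2)}. \tag{5}$$

## III - EQUILIBRIUM STATES AND LOWER BOUNDS

### III-1. ARBITRARY NETWORKS

We begin with a quantitative form of the familiar uniqueness of equilibria at small gain (Hirsch-89).

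**Theorem 1:** A network that selects has $G>1$. If it has margin $\delta$, then $\delta\le\sqrt{3(G-1)}$.

*Proof of Theorem 1.*

Take two correct trajectories, both with margin $\delta$, whose limits $x,x'$ give opposite signs to some data node. Put $2d=\max_i|x_i-x_i'|$, so that $d\ge\operatorname{artanh}\delta$. Subtracting the equilibrium equations and using (4) gives $d\le Gf(d)$. Since $d/f(d)$ is increasing, $G\ge(\operatorname{artanh}\delta)/\delta\ge1+\delta^2/3$. ∎

### III-2. REFERENCE NETWORKS

**Theorem 2:** After rescaling time, every order-preserving network has the form

$$\dot x_i=-x_i+bf(x_i)+h,\qquad h=\theta-\sum_kc_kf(x_k), \tag{6}$$

with real $b,\theta,c_k$. Every network that selects without extra nodes is a reference network.

*Proof of Theorem 2.*

Suppose $\dot x_i=\dot x_j$ on an open part of the hyperplane $x_i=x_j=x$. The functions $1$, $x$, $f(x)$ and $f(x_k)$ for $k\ne i,j$ are linearly independent there. Hence

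$$\tau_i=\tau_j,\quad\theta_i=\theta_j,\quad W_{ik}=W_{jk}\ \ (k\ne i,j),\quad W_{ii}+W_{ij}=W_{jj}+W_{ji}.$$

If this holds for all pairs, write $W_{ik}=-c_k$ for $i\ne k$. Then $b=W_{ii}+c_i$ does not depend on $i$, and we have (6).

Now let a network select without extra nodes. Consider a state where nodes $i,j$ tie for ranks $K$ and $K+1$ and there is no other tie. If $\dot x_i\ne\dot x_j$, the trajectory through this state has different sets of $K$ largest components just before and just after it. Its limit cannot be correct for both. So the first paragraph applies and gives (6), which is order-preserving. ∎

**Theorem 3:** There is an absolute constant $\Gamma$ such that every reference network has the following properties.

1. If it has margin $\delta$, then $\delta^2\le\Gamma(G-1)/N$.
2. If it has no lower reference, then $G\ge N(N-K-\Gamma)/\Gamma$.
3. If it has no upper reference, then $G\ge N(K-\Gamma)/\Gamma$.

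In particular, $G=\Omega(N^2)$ for every $K$ when there is no extra node, and for $K=\lfloor N/2\rfloor$ when there is only one reference.

*Proof of Theorem 3.*

We use the form (6) and three lemmas. At an equilibrium, every output $v=f(x_i)$ solves

$$H(v)=h,\qquad\text{where } H(v)=\operatorname{artanh}v-bv.$$

A correct limit has outputs of both signs, so $b>1$. Put $v_c=\sqrt{1-1/b}$ and $\bar h=-H(v_c)>0$. There is more than one root exactly when $|h|\le\bar h$. In that case, call the largest root $v_+=w(h)>0$. The smallest is then $v_-=-w(-h)<0$. For $|h|<\bar h$ there is also a middle root, and $-1+bf'(x)$ is positive at the middle root and negative at the outer roots.

For a set $A$ of data nodes, let $X_A(h)$ be the state in which $A$ and the upper references have output $v_+$ and all other nodes have output $v_-$. Define

$$\Phi_A(h)=h-\theta+\sum_kc_kf(x_k),\qquad\text{evaluated at }x=X_A(h).$$

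Then $X_A(h)$ is an equilibrium exactly when $\Phi_A(h)=0$.

**Lemma 1:** If $|A|\ne K$, then $\Phi_A$ has no zero in $(-\bar h,\bar h)$.

*Proof of Lemma 1.*

Suppose $X_A(h)$ is an equilibrium with $|h|<\bar h$. In each group of equal nodes, fix one node and form the differences between the others and it. By (6), these linear forms are independent left eigenvectors of the Jacobian, with negative eigenvalues. They vanish on the center and unstable subspaces, so they remain independent on the stable subspace.

On the local stable manifold they therefore take all sufficiently small values jointly. Hence this manifold contains an admissible state. Its limit has $|A|\ne K$ positive data nodes, a contradiction. ∎

Write $s(h)=w(h)-w(-h)=v_++v_-$ and $\ell(h)=w(h)+w(-h)=v_+-v_-$.

**Lemma 2:** There are real numbers $\alpha,\beta$ and $\gamma\ge0$ such that $G\ge b+(N-2)\gamma$ and

$$|h-\theta+\alpha v_++\beta v_-|\le\gamma\,\ell(h)\qquad\text{for }|h|\le\bar h. \tag{7}$$

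With no lower reference, $|\beta|\ge(N-K)\gamma$. With no upper reference, $|\alpha|\ge K\gamma$.

*Proof of Lemma 2.*

No data node has $c_k=0$. Otherwise the other nodes would not depend on $x_k(0)$, although moving it from first to last rank changes the sign required of one of them. Number the data nodes so that $|c_1|\le\dots\le|c_N|$.

Take a data node $k\ne1$ and a set $B$ of $K-1$ data nodes avoiding $1$ and $k$. Let $A=B\cup\{1,k\}$. Start from an admissible state in which $B$ holds the largest data, followed by node $1$ and then node $k$. The order of the nodes is preserved, and in the limit $v_1>0>v_k$.

Two nodes with different initial states cannot both converge to a middle root, since their difference would eventually grow exponentially. So all nodes above node $1$ tend to $v_+$, and all nodes below node $k$ tend to $v_-$. At the limiting value of $h$,

$$\Phi_A(h)=c_1(v_+-v_1)+c_k(v_+-v_k).$$

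Since $v_+-v_k>v_+-v_1\ge0$, this has the strict sign of $c_k$. By Lemma 1, $c_k\Phi_A>0$ throughout $(-\bar h,\bar h)$.

Exchange the initial ranks of nodes $1$ and $k$. At the new limit,

$$\Phi_B(h)=-c_k(v_k-v_-)-c_1(v_1-v_-),$$

and in the same way $c_k\Phi_B<0$ throughout $(-\bar h,\bar h)$.

It follows that $c_2,\dots,c_N$ have a common sign. For $K=1$, the set $B=\emptyset$ serves every $k$. For $K\ge2$, any two of these nodes lie with node $1$ in a common set $A$.

Now take $k=2$ and $\gamma=|c_1+c_2|/2$. The functions $\Phi_A$ and $\Phi_B$ have opposite signs and differ by $(c_1+c_2)\ell$. Their mean is therefore at most $\gamma\ell$ in modulus, which is (7). Here $\alpha$ is $(c_1+c_2)/2$ plus the sum of the $c_i$ over $B$ and the upper references. Likewise, $\beta$ is $(c_1+c_2)/2$ plus the sum over the data outside $A$ and the lower references. The common sign gives the stated bounds on $|\alpha|$ and $|\beta|$.

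Finally, row $1$ of $W$ gives $G\ge|b-c_1|+\sum_{k=2}^N|c_k|\ge b+(N-2)\gamma$. ∎

**Lemma 3:** We have $\ell(h)\le\ell(0)=2v_0$. Uniformly in $b>1$, each of

$$D_1=\ell(0)-\ell(\bar h),\qquad D_2=s(\bar h)-2s(\bar h/2),\qquad s(\bar h)$$

lies between two positive constant multiples of $v_0/b$.

*Proof of Lemma 3.*

For $v>v_c$,

$$0<H'<\frac{v^2}{1-v^2},\qquad H''=\frac{2v}{(1-v^2)^2},\qquad H'''=\frac{2+6v^2}{(1-v^2)^3}.$$

Thus $w'>0$, $w''<0$ and $w'''=(3H''^2-H'H''')/H'^5>0$. So $\ell$ is even and strictly concave, while $s$ vanishes at $0$ and is increasing and strictly convex on $[0,\bar h]$. The three quantities are therefore positive. They are continuous in $b$, so only the two limits need checking.

As $b\downarrow1$, the function $(b-1)^{-3/2}H(t\sqrt{b-1})$ tends to $t^3/3-t$. The values of $w/\sqrt{b-1}$ at $-\bar h,-\bar h/2,0,\bar h/2,\bar h$ tend to

$$1,\quad2\cos40^\circ,\quad\sqrt3,\quad2\cos20^\circ,\quad2 .$$

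Hence each of the three quantities, divided by $v_0$, has a positive finite limit.

As $b\to\infty$, we have $1-w(-\bar h)=1-v_c\sim1/(2b)$. For $h\ge-\bar h/2$, the bound $\bar h<b$ gives $\operatorname{artanh}w=bw+h\ge b(v_c-1/2)$, so $1-w(h)$ is exponentially small in $b$. All three quantities are then asymptotic to $1/(2b)$, and $v_0\to1$. ∎

We can now finish the proof of Theorem 3. The odd and even parts of (7) give

$$\Big|h+\frac{\alpha+\beta}2s(h)\Big|\le2\gamma v_0,\qquad\Big|\frac{\alpha-\beta}2\ell(h)-\theta\Big|\le2\gamma v_0 .$$

Compare the first at $\bar h$ and $\bar h/2$, and the second at $0$ and $\bar h$. This yields

$$|\alpha+\beta|D_2\le12\gamma v_0,\qquad|\alpha-\beta|D_1\le8\gamma v_0 .$$

By Lemma 3, $|\alpha|$ and $|\beta|$ are $O(\gamma b)$. The odd part at $\bar h$ then gives $\bar h=O(\gamma v_0)$.

On the other hand, the series for artanh shows that $\operatorname{artanh}(v_0/2)-v_0/2\le(b-1)v_0/8$. Hence $\bar h\ge-H(v_0/2)\ge\frac38(b-1)v_0$. So $\gamma=\Omega(b-1)$, and in particular $\gamma>0$. Lemma 2 now gives

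$$G-1=\Omega\big(N(b-1)\big).$$

Part 1 follows from (5) and $\delta\le\ell/2\le v_0$. With no lower reference, $(N-K)\gamma\le|\beta|=O(\gamma b)$, so $b=\Omega(N-K)$, which gives part 2. Part 3 follows in the same way from $\alpha$. ∎

## IV - A SUFFICIENT CONDITION FOR SELECTION

We return to (2), and let $U$ be any continuous function of time. Number the data so that

$$p>x_1\ge\dots\ge x_K>x_{K+1}\ge\dots\ge x_N>q \tag{8}$$

at time $0$. These nodes solve the same scalar equation, so (8) holds at all times. Put

$$m=\frac{p+q}2,\quad r=\frac{p-q}2,\quad\rho=|m|+r,\quad z=\frac mr,\quad R=\frac{f(p)-f(q)}2,\quad e=\frac E{2R}.$$

The quantity $e$ is the error in a fractional count of the winners:

$$e=\sum_j\hat y_j-K,\qquad\hat y_j=\frac{f(x_j)-f(q)}{f(p)-f(q)}\in(0,1).$$

In particular $|e|\le N$.

Write $M=\varphi m$ and $R=\psi r$, where $\varphi$ and $\psi$ are the means of $f'$ over $[r-|m|,r+|m|]$ and $[q,p]$. Both are positive and lie in $[1-\rho^2,1]$. From (2),

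$$\dot m=-\big(1-(1-\kappa)\varphi\big)m-U,\qquad\dot r=(b\psi-1)r, \tag{9}$$

where

$$\kappa\le1-(1-\kappa)\varphi\le\kappa+\rho^2,\qquad b\psi-1\ge\sigma^2-b\rho^2. \tag{10}$$

By (4), $|M|\le f(|m|)$ and $R\le f(r)$. So $\dot r\le-r+bf(r)$, and $\limsup r\le x_0$. Together with (5) and $\sigma\le1/30$, this gives

$$1.7\sigma\le v_0\le\sqrt3\,\sigma,\qquad\text{and}\qquad r\le1.75\sigma\ \text{ for all large }t. \tag{11}$$

Negating all states and $U$ exchanges the two references, replaces $K$ by $N-K$, and negates $e$ and $z$. We call this *reflection*. It maps each of our networks to the same network for $N-K$.

The next theorem says that the feedback needs only the right sign and enough strength. It may act with any finite lag.

**Theorem 4:** Consider a solution of (2) satisfying (8). Suppose there are $t_0$ and $r_0,\varepsilon,L>0$ such that:

- **(A)** $\rho\le1/10$ and $r\ge r_0$ for $t\ge t_0$;
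- **(B)** if $t\ge t_0+L$ and $e\ge-\varepsilon$ on $[t-L,t]$, then $z(t)\le1/20$;
- **(C)** if $t\ge t_0+L$ and $e\ge1/8$ on $[t-L,t]$, then $z(t)\le-2/5$.

Suppose also that (B) and (C) hold for $(-e,-z)$. Then $p-x_K\to0$, $x_{K+1}-q\to0$ and $E\to0$. If moreover $U\to0$, then $p\to x_0$ and $q\to-x_0$.

*Proof of Theorem 4.*

All times below are at least $t_0$, and we may assume $\varepsilon\le1/16$. Define

$$y_j=\frac{x_j-q}{p-q},\qquad\xi_j=\ln\frac{y_j}{1-y_j},\qquad\Delta=\xi_K-\xi_{K+1}>0,\qquad\nu=\frac{r_0^2}{12}.$$

The number $\Delta$ is the logarithm of a cross-ratio of $p,x_K,x_{K+1},q$. We need two lemmas.

**Lemma 4:** We have $|\dot\xi_j|\le2$ and

$$\dot\Delta\ge r_0^2\,(y_K-y_{K+1}). \tag{12}$$

Moreover, $\dot\xi_j\le-\nu$ whenever $z\le-2/5$, and also whenever both $z\le1/20$ and $y_j\le1/4$.

*Proof of Lemma 4.*

Let square brackets denote divided differences. The common input cancels from differences of nodes, so

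$$\dot\xi_j=b\big(f[q,x_j]-f[x_j,p]\big)=-2br\,f[q,x_j,p].$$

The first expression gives $|\dot\xi_j|\le b\le2$. The second gives

$$\dot\Delta=-4br^2\,(y_K-y_{K+1})\,f[q,x_{K+1},x_K,p].$$

On $[-1/10,1/10]$ we have $f'''=-2(1-f^2)(1-3f^2)\le-3/2$. The third divided difference is therefore at most $-1/4$, which proves (12).

The function $f(x)-x+x^3/3$ has second derivative $2(x-f)+2f^3$, of modulus at most $\frac83|x|^3$. Hence

$$\big|3f[q,x_j,p]+(q+x_j+p)\big|\le4\rho^3\le\rho/25 .$$

Since $q+x_j+p=r(3z+2y_j-1)$, we obtain

$$\dot\xi_j\le\frac{2br^2}3\Big(3z+2y_j-1+\frac{1+|z|}{25}\Big).$$

The bracket increases with $z$ and $y_j$. It equals $-0.144$ at $(z,y_j)=(-2/5,1)$ and $-0.308$ at $(1/20,1/4)$. Both values are below $-1/8$. ∎

**Lemma 5:** There are constants $\Xi$ and $J$ such that, if $\xi_K\ge\Xi$ throughout $[t_1,t_2]$, then

$$\xi_{K+1}(t_2)\le\xi_{K+1}(t_1)+J-\nu(t_2-t_1).$$

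*Proof of Lemma 5.*

Since $0.99\le f'\le1$ on $[q,p]$, we have $\hat y_j\ge0.99y_j$ and $1-\hat y_j\le(1-y_j)/0.99$. Choose $\Xi$ so that $\xi_K\ge\Xi$ implies $K(1-\hat y_K)\le\varepsilon$. On $[t_1,t_2]$ we then have $e\ge\hat y_{K+1}-\varepsilon$. In particular $e\ge-\varepsilon$, and $e\ge1/8$ whenever $y_{K+1}\ge1/4$.

By (B), $z\le1/20$ on $[t_1+L,t_2]$. By Lemma 4, once $y_{K+1}\le1/4$ in this interval, it remains so, with $\dot\xi_{K+1}\le-\nu$.

Suppose instead that $y_{K+1}(t)>1/4$ at some $t\in[t_1+2L,t_2]$. Then $y_{K+1}>1/4$ on all of $[t-L,t]$. By (C), $z(t)\le-2/5$, and again $\dot\xi_{K+1}(t)\le-\nu$.

So $\dot\xi_{K+1}\le-\nu$ on $[t_1+2L,t_2]$, and we may take $J=2L(2+\nu)$. ∎

We now complete the proof of Theorem 4. Given $t$, let $t_1$ be the last time in $[t_0,t]$ at which $\xi_K\le\Xi$, or $t_0$ if there is none. If $t_1<t$, Lemma 5 applies on $[t_1,t]$. In all cases, writing $\xi_{K+1}(t_1)=\xi_K(t_1)-\Delta(t_1)$ gives

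$$\xi_{K+1}(t)\le J+\max\{\Xi,\xi_K(t_0)\}-\min_{t_0\le t'\le t}\big(\Delta(t')+\nu(t-t')\big). \tag{13}$$

Thus $\xi_{K+1}$ is bounded above. By reflection, $\xi_K$ is bounded below. By (12), $\Delta$ is increasing. Hence all three factors in

$$y_K-y_{K+1}=y_K\,(1-y_{K+1})\,\big(1-\exp(-\Delta)\big)$$

stay away from zero, and (12) gives $\Delta\to\infty$.

Now (13) gives $\xi_{K+1}\to-\infty$, and by reflection $\xi_K\to+\infty$. This proves that $p-x_K$, $x_{K+1}-q$ and $E$ tend to $0$.

If $U\to0$, then $m\to0$ by (9) and (10). So $\dot r=-r+bf(r)+o(1)$. The function $-r+bf(r)$ is positive on $(0,x_0)$ and negative beyond $x_0$. Since $r\in[r_0,1/10]$, it follows that $r\to x_0$. ∎

## V - THE DYNAMICS OF THE TWO NETWORKS

It remains to check (A), (B) and (C) for every $K$. The versions for $(-e,-z)$ then follow by reflection. Below, a *bounded time* is a duration which may depend on the network and the trajectory, but not on the interval under consideration.

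### V-1. THE DIRECT NETWORK

**Theorem 5:** Let $1<G\le2$ and $1\le K<N$. Start the Direct Network with $p$ above and $q$ below all the data, and suppose the $K$-th and $(K+1)$-th largest data differ. Then $p$ and the $K$ largest data nodes converge to $x_0$, and all other nodes converge to $-x_0$. The margin is at least $\frac1{120}\sqrt{(G-1)/N}$.

*Proof of Theorem 5.*

Here $U=6\kappa\psi re$.

*Condition (A).* By (11), eventually $|U|\le6\kappa Nr\le525N\sigma^3<7\cdot10^{-5}$. For $m\ne0$,

$$\frac{d|m|}{dt}\le-\big(|m|-f(|m|)\big)+|U|.$$

Since $0.07-f(0.07)>10^{-4}$, eventually $|m|\le0.07$. Choose $t_0$ so that this bound and (11) hold from $t_0$ on. Then $\rho\le1/10$.

Let $r_1=\sigma/(50N)$, and choose $L_0$ with $\exp(-\kappa L_0)\le\sigma$. Suppose $r\le r_1$ on $[t-L_0,t]\subset[t_0,\infty)$. Then (9) and (10) give $|m(t)|\le\sigma/10+6Nr_1$. So $\rho(t)\le\sigma/4$, and $\dot r(t)>0$ by (10). Since $\dot r\ge-r$ at all times, we may take

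$$r_0=\exp(-L_0)\min\{r_1,r(t_0)\}.$$

*Conditions (B) and (C).* Let $\varepsilon=1/500$, and consider an interval after $t_0$ on which $e\ge-\varepsilon$. Whenever $m\ge\sigma$,

$$\dot m\le-\kappa\sigma+10.5\,\kappa\sigma\varepsilon\le-\kappa\sigma/2.$$

So after a bounded time, $m\le\sigma$ for the rest of the interval. From then on, $z\ge-1$ implies $\rho\le3.5\sigma$.

By (9),

$$\dot z=-kz-6\kappa\psi e,\qquad k=b\psi-(1-\kappa)\varphi,\qquad|k-\kappa|\le\sigma^2+\rho^2 .$$

Thus $\kappa/2\le k\le3\kappa/2$ whenever $z\ge-1$ in this part of the interval. For $z\ge1/20$ we get

$$\dot z\le-\kappa/40+6\kappa\varepsilon\le-\kappa/80.$$

If in addition $e\ge1/8$, then for $z\ge-2/5$ we get

$$\dot z\le3\kappa/5-6\kappa(0.99)/8\le-\kappa/8 .$$

Since $|z|\le1/(10r_0)$, each threshold is reached in a bounded time, and $z$ does not exceed it again within the interval. This proves (B) and (C).

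Theorem 4 gives $E\to0$, hence $U\to0$, hence the stated limits. The margin is $v_0\ge1.7\sigma$. ∎

### V-2. THE AMPLIFIED NETWORK

Define $\Lambda(v)$ by $\operatorname{artanh}\Lambda-\Lambda=\sigma^2v$. This is the steady output of one node of the chain (3) under the input $\sigma^2v$. The function $\Lambda$ is odd, continuous and increasing, and $\Lambda(v_0)=v_0$. Write $\Lambda^n$ for its $n$-th iterate.

**Lemma 6:** For $0\le v\le v_0$,

$$\Lambda^n(v)\ge v_0\,(v/v_0)^{1/3^n}.$$

For any fixed real $v$ and $\eta>0$, on any interval where $E/(2N)\ge v$, we have $f(a_n)\ge\Lambda^n(v)-\eta$ after a bounded time. The corresponding upper bound holds where $E/(2N)\le v$. The same statements hold at each earlier node of the chain.

*Proof of Lemma 6.*

The ratio $(\operatorname{artanh}u-u)/u^3$ increases on $(0,1)$. Comparing $u=\Lambda(v)$ with $u=v_0$ gives $(\Lambda(v)/v_0)^3\ge v/v_0$. Iteration proves the first claim.

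The scalar equation $\dot a=-a+f(a)+\sigma^2v$ has a unique equilibrium, with output $\Lambda(v)$, and it attracts bounded sets uniformly. Our trajectory is bounded, so scalar comparison proves the second claim for $a_1$. Induction along the chain, using the continuity of $\Lambda$, proves it for the other nodes. ∎

**Theorem 6:** Let $1<G\le2$ and $1\le K<N$. Start the data and references of the Amplified Network as in Theorem 5, and start the chain anywhere. Then $p$ and the $K$ largest data nodes converge to $x_0$, the other data nodes and $q$ converge to $-x_0$, and the chain converges to $0$. The margin is at least $\sqrt{G-1}/18$.

*Proof of Theorem 6.*

*Condition (A).* We have $|E|/(2N)\le R\le f(r)$ and $\limsup f(r)\le v_0$. By Lemma 6, $\limsup|f(a_n)|\le v_0$. By (9) and (10),

$$\limsup|m|\le v_0/2<0.87\sigma.$$

So eventually $\rho\le2.62\sigma<1/10$. At such times, if $r\le\sigma/10$, then $\rho\le0.97\sigma$, and (10) gives $\dot r\ge\sigma^2r/20$. Hence eventually $r\ge r_0=\sigma/10$. Choose $t_0$ so that these bounds and (11) hold from $t_0$ on.

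*Condition (B).* Choose $\varepsilon>0$ with $\Lambda^n(\varepsilon)<\sigma/200$. On an interval where $e\ge-\varepsilon$, we have $E/(2N)=Re/N\ge-\varepsilon$. After a bounded time, Lemma 6 gives $U\ge-\kappa\sigma/400$. By (9) and (10), after a further bounded time, $m\le\sigma/200\le r/20$.

*Condition (C).* On an interval where $e\ge1/8$,

$$\frac E{2N}\ge\frac{0.99\,\sigma}{80N}\ge\frac{v_0}{150N}.$$

Our choice of $n$ gives $(150N)^{-1/3^n}\ge\exp(-0.01)>0.99$. By Lemma 6 and (11), after a bounded time $f(a_n)\ge0.99v_0\ge1.68\sigma$, so that $U\ge42\sigma^3$.

Since $\kappa+\rho^2\le57\sigma^2$, whenever $m\ge-0.7\sigma$ we have

$$\dot m\le57\sigma^2\cdot0.7\sigma-42\sigma^3\le-2\sigma^3 .$$

After a further bounded time, $m\le-0.7\sigma\le-\frac25r$.

Theorem 4 gives $E\to0$. By Lemma 6 every $a_i\to0$, so $U\to0$ and the stated limits follow. The margin is $v_0\ge1.7\sigma$. ∎

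In both networks the limit is asymptotically stable. To see this, put $d_j=x_j-p$ for the winners and $d_j=x_j-q$ for the losers. Near the limit each $|d_j|$ decreases exponentially, because $bf'(x_0)<1$. Also $|E|\le\sum_j|d_j|$. Scalar comparison, applied in turn to the chain (if present), to $m$ and to $r$, shows that small deviations stay small and tend to zero.

## VI - DISCUSSION

By Theorems 1 and 5, the gains at which selection is possible are exactly those above 1, for every $N$ and $K$. The Direct Network has the best margin of any reference network, up to a constant factor. The Amplified Network has the best margin of any network, up to a factor of 32 for $G\le2$. It uses at most ten extra nodes for $N\le10^{26}$.

Theorem 3 applies to the network of (Majani-89). With tanh nodes, a fixed self-connection and large $N$, the linear gain reported there cannot handle all inputs. This is a worst-case statement and says nothing about typical inputs. The $O(N)$ implementation in that paper, like the circuit of (Lazzaro-89), shares one feedback signal among all nodes, and it forms this signal with an ideal summing element. The Amplified Network has $O(N)$ connections using only ordinary nodes with equal time constants.

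The constructions have costs. Bounds on the data must be known in order to start the references, although the weights do not depend on these bounds. Other initializations can reach other stable states; for instance, exchanging $p$ and $q$ selects $N-K$ winners. We assume exactly matched nodes, and self-connections exactly equal to 1 in the chain. Operation near a bifurcation is also slow, and we have proved no bound on the settling time.

Three questions remain open. Our lower bound for one extra node assumes a reference network, so it does not exclude a single extra node of another kind. We do not know whether a bounded number of extra nodes can give constant gain and constant margin together. Nor do we know whether Theorem 5 has an analogue with symmetric weights.

## VII - CONCLUSION

A tanh Hopfield network on the N data nodes alone needs quadratic gain to select K winners exactly. Two references let it count winners relative to a known winner and a known loser, and then any gain above 1 is enough. A chain of O(log log N) further nodes makes the output size independent of N.
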